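\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{alg}{Algorithm}[section]
\newtheorem{assu}{Assumption}[section]
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Discrete Approximation of Monotone Two-Stage Stochastic Linear Complementarity Problems beyond the Monte Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We ask how accurately $K$ weighted scenarios, chosen without knowledge of the first-stage data, can approximate a two-stage stochastic linear complementarity problem with $n$ first-stage variables. For problems that are merely monotone, we show that a dual gap of order $K^{-1/2-3/(2n)}$ is attainable for every distribution. The constant depends neither on the dimension of the random vector nor on the size of the second stage. When the first stage is strongly monotone and the error is the distance to the solution, dimension five is critical. The Monte Carlo order $K^{-1/2}$ can be improved by a power of $K$ for $n\le4$, whereas the optimal order is $K^{-1/2}$ for $n=5$ and $(\log K/K)^{1/2}$ for $n\ge6$. For strongly monotone problems of fixed size, the optimal order of the distance is $K^{-1/2-3/(2n)}$. The proofs rest on a covering theorem for monotone maps and apply to nonlinear problems as well. A capacity game illustrates the results.

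\section{Introduction}

Let $\xi$ be a random vector with distribution $P$ on a Borel set $\Xi\subset\R^l$. The two-stage stochastic linear complementarity problem asks for a vector $x\in\R^n$ and a measurable function $y:\Xi\to\R^m$ such that
\begin{equation}\label{slcp}
\mbox{(SLCP)}\quad
\left\{\begin{array}{l}
0\le x\perp Ax+\E_P[B(\xi)y(\xi)]+q_1\ge0,\\
0\le y(\xi)\perp M(\xi)y(\xi)+N(\xi)x+q_2(\xi)\ge0\quad\mbox{for $P$-a.e. }\xi .
\end{array}\right.
\end{equation}
We call $(A,q_1)$ the first-stage data and the measurable mappings $B,M,N,q_2$ the second-stage data. The model covers optimality conditions of two-stage linear and quadratic programs and equilibria of two-stage games. It belongs to the stochastic variational inequalities of Chen, Pong and Wets \cite{CPW} and Rockafellar and Wets \cite{RW}.

Solvers such as progressive hedging \cite{RS} work with finitely many scenarios. One therefore replaces $P$ by a probability measure $Q$ on $\Xi$ with at most $K$ atoms. We call the result the \emph{discretized problem}, and ask how small its error can be. The measure $Q$ may depend on $P$ and on the second-stage data, but not on $(A,q_1)$. Some rule of this kind is necessary, because a known solution can be reproduced with $n+1$ scenarios by Carath\'eodory's theorem.

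Chen, Sun and Xu \cite{CSX} discretize strongly monotone problems by averaging the data over $K$ cells of $\Xi$. Their error bound is proportional to the largest diameter of a cell, which is at best of order $K^{-1/l}$, and they note that a very large $K$ may be needed when $\xi$ has several components. Partitions are also used for a dynamic version of the model in \cite{CGL}. Sample average approximation \cite{CSS} has the Monte Carlo order $K^{-1/2}$. Quasi-Monte Carlo methods are faster for linear programs with fixed recourse, smooth densities and low effective dimension \cite{HLR}. Henrion and R\"omisch \cite{HR} formulate the choice of the best $K$ scenarios for a linear program as a semi-infinite problem. We know of no earlier bound below $K^{-1/2}$ for \eqref{slcp} with general $m$, $l$ and $P$.

Our results fall into three groups. They are stated in terms of
\begin{equation}\label{rates}
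\eta(K)=K^{-\frac12-\frac{3}{2n}},\qquad
\eps(K)=\begin{cases}K^{-\frac{n+3}{3n+1}},&n\le5,\\[1mm] \sqrt{\log K/K},&n\ge6.\end{cases}
\end{equation}
\begin{itemize}
\item[(i)] If the coefficient matrices are only positive semidefinite, then $K$ scenarios give a dual gap $O(\eta(K))$ (Theorem \ref{t:mono}). The constant does not involve $l$, $m$, a condition number or any regularity of $P$. The same bound holds for averages of arbitrary monotone maps (Theorem \ref{t:main}). The exponent $3/(2n)$ cannot be raised above $2/n$ (Theorem \ref{t:low2}).

\item[(ii)] If in addition the first stage is strongly monotone, then the distance to the solution is $O(\eps(K))$. This improves on Monte Carlo by a power of $K$ for $n\le4$. For $n\ge5$, no choice of scenarios and weights achieves a better order than $\eps(K)$ (Theorems \ref{t:mono} and \ref{t:low2}).

\item[(iii)] For the strongly monotone problems of \cite{CSX} with $m$ fixed, the distance is $O(\eta(K))$ for every $l$, and this order is optimal (Theorems \ref{t:strong} and \ref{t:low1}). We derive this from a bound for averages of Lipschitz convex functions, which also determines the optimal order for convex two-stage programs. For fixed $n$, the scenarios can be extracted from a sample in randomized polynomial time (Section 3.3).
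\end{itemize}
The lower bounds hold for data that are affine in $\xi$, so they cover cell averaging too. We do not determine the exact exponent in (i), or in (ii) for $n=2,3,4$, and for these two parts we prove only the existence of the scenarios.

The closest earlier work is in convex geometry. For $m=1$ the second-stage solution is a ridge function of $x$, and (iii) amounts to approximating a zonoid by a zonotope. There the order $\eta(K)$ was established by Bourgain, Lindenstrauss and Milman \cite{BLM}, Matou\v{s}ek \cite{Mat96} and Siegel \cite{Sie}. We follow the last two authors in thinning a measure by partial colorings along a multiscale decomposition. Their decompositions rely on the bounded Vapnik--Chervonenkis dimension of half-spaces. Monotone maps have no such property, and even the uniform law of large numbers can fail for them \cite{TR}. Our substitute is the covering theorem of Section 2. It is an analogue, for maps without a potential, of the coverings of convex bodies by Macbeath regions \cite{Mac,BL}. Counting such regions through the volumes of polar bodies is an idea used for convex bodies in \cite{AAFM}.

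We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for the closed unit ball, $U^\circ$ for the polar of a set $U$, and $\mathbf 1$ for the vector of ones. For a square matrix, not necessarily symmetric, $A\succeq0$ means $z^TAz\ge0$ for all $z$. A $\tau$-net of $X$ is a subset of $X$ within distance $\tau$ of each of its points. The letters $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

\section{Structure of the monotone two-stage SLCP}

\begin{assu}\label{a:mono}
There are a matrix $A_0$, a compact convex set $X\subset\R^n_+$ of diameter at most $R$, and a measurable function $L\ge0$ with $0<\bar L:=\E_P[L]<\infty$ such that the following hold for all $\xi\in\Xi$.
\begin{itemize}
\item[(a)] $\begin{pmatrix}A_0&B(\xi)\\N(\xi)&M(\xi)\end{pmatrix}\succeq0$.
\item[(b)] For each $x\in X$ the second stage has a solution $\bar y(x,\xi)$, measurable in $\xi$, for which $f(x,\xi):=A_0x+B(\xi)\bar y(x,\xi)$ satisfies $\|f(x,\xi)\|\le L(\xi)$.
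\end{itemize}
\end{assu}

The second stage may have many solutions, and $f$ may be discontinuous. If $y$ and $y'$ are any second-stage solutions at $x$ and $x'$, then complementarity gives $\ip{M(y-y')+N(x-x')}{y-y'}\le0$. Hence, by (a),
\begin{equation}\label{mono}
\ip{A_0(x-x')+B(\xi)(y-y')}{x-x'}\ge0 .
\end{equation}
In particular $f(\cdot,\xi)$ is monotone. We put $F_Q(x)=\E_Q[f(x,\xi)]$. For first-stage data with $A-A_0\succeq0$, the dual gap of $x\in X$ is
$$
{\rm gap}(x)=\sup_{z\in X}\ip{(A-A_0)z+F_P(z)+q_1}{x-z}.
$$
It is nonnegative and vanishes at solutions of \eqref{slcp}.

The rest of this section concerns general monotone maps $g:\R^n\to\R^n$. Define
$$
D_g(x,y)=\ip{g(x)-g(y)}{x-y},\qquad V_g(x;u)=\ip{g(x+u)-g(x-u)}{u}.
$$
Both are nonnegative, and $V_g(x;su)\le sV_g(x;u)$ for $0\le s\le1$. The first lemma shows that $g$ is close to an affine map wherever $V_g$ is small in $n$ independent directions.

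\begin{lema}\label{l:rigid}
Let $g$ be monotone, $u_1,\dots,u_n$ a basis, $U={\rm conv}\{\pm u_i\}$ and $\Delta=\sum_iV_g(x;u_i)$.
\begin{itemize}
\item[(i)] $D_g(y,y')\le C\Delta$ for all $y,y'\in x+\frac12U$.
\item[(ii)] If $y_0,\dots,y_n\in x+\frac12U$ and $x=\sum_i\beta_iy_i$ with $\sum_i\beta_i=1$ and $\sum_i|\beta_i|\le3$, then
$|\ip{g(x)-\sum_i\beta_ig(y_i)}{u}|\le C(\Delta+V_g(x;u))$ for all $u\in\R^n$.
\end{itemize}
\end{lema}
\begin{proof}
Let $T$ have the columns $u_1,\dots,u_n,u$, and put $\Delta'=\Delta+V_g(x;u)$. The map $\tilde g(z)=T^T(g(x+Tz)-g(x))$ is monotone on $\R^{n+1}$. For $s=\pm1$ let $a_{ij}^s=\ip{\tilde g(se_i)}{e_j}$. Then $sa_{ii}^s\ge0$ and $\sum_{i,s}sa_{ii}^s=\Delta'$. For $i\ne j$,
$$
0\le D_{\tilde g}(se_i,s'e_j)=sa_{ii}^s+s'a_{jj}^{s'}-s'a_{ij}^s-sa_{ji}^{s'} .
$$
The last two terms cancel when we sum over the four choices of $s,s'$. So each of the four numbers is at most $2\Delta'$, and $|sa_{ij}^s+s'a_{ji}^{s'}|\le2\Delta'$.

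Define a skew-symmetric matrix $W$ by $\ip{We_i}{e_j}=(a_{ij}^+-a_{ji}^+)/2$. Then $\hat g(z)=\tilde g(z)-Wz$ is monotone and $\|\hat g(\pm e_i)\|\le C\Delta'$. If $\|z\|_1\le\frac12$ and $v=\pm e_i$, then $\ip{\hat g(z)}{v-z}\le\ip{\hat g(v)}{v-z}\le C\Delta'$. By convexity $\ip{\hat g(z)}{v-z}\le C\Delta'$ whenever $\|v\|_1\le1$, in particular for $v=z\pm e_i/2$. Hence $\|\hat g(z)\|\le C\Delta'$.

Every point of $x+\frac12U$ equals $x+Tz$ with $\|z\|_1\le\frac12$ and $z_{n+1}=0$, and this $z$ depends affinely on the point. The matrix $W$ contributes nothing to the expressions in (i) and (ii). Both assertions follow, with $u=0$ for (i).
\end{proof}

Fix a monotone map $F:\R^n\to\BB$ and put $G(x)=F(x)+x$. For $h\in(0,1]$ let
$$
S(x,h)=\{u:V_G(x;u)\le h\}.
$$
Since $V_G=V_F+2\|u\|^2$ and $V_F\le2\|u\|$, we have $\frac h4\BB\subset S(x,h)\subset\sqrt h\,\BB$. Choose $u_1(x,h),\dots,u_n(x,h)\in S(x,h)$ whose determinant has at least half the supremal absolute value. Let $U(x,h)={\rm conv}\{\pm u_i(x,h)\}$, let $\|\cdot\|_{x,h}$ be the norm with this unit ball, and let $\rho(x,h)$ be its inradius. Cramer's rule gives $S(x,h)\subset2nU(x,h)$. Therefore $h/(8n)\le\rho(x,h)\le\sqrt h$ and
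\begin{equation}\label{norm}
\|u\|_{x,h}\le2n\max\{1,V_G(x;u)/h\}\qquad\mbox{for all }u .
\end{equation}
In particular $U(x,h)\subset2nU(x,4h)$ and $U(x,4h)\subset8nU(x,h)$ for $h\le\frac14$.

\begin{lema}\label{l:slow}
There is $C_1\ge1$, depending only on $n$, with the following property for $a=1/(4C_1)$. If $y\in x+aU(x,h)$, then $U(x,h)\subset C_1U(y,h)$ and $U(y,h)\subset C_1U(x,h)$.
\end{lema}
\begin{proof}
If $y-x$ and $u$ lie in $\frac14U(x,h)$, then $V_G(y;u)=\frac12D_G(y+u,y-u)\le Ch$ by Lemma \ref{l:rigid}(i). By \eqref{norm}, $U(x,h)\subset C_1U(y,h)$ for a suitable $C_1$. If $y\in x+aU(x,h)$, this gives $x\in y+\frac14U(y,h)$, and we may exchange $x$ and $y$.
\end{proof}

We shall count these sets by means of the enlargement of Burachik, Iusem and Svaiter \cite{BIS}, the closed convex set
$$
\Gamma(x,h)=\{v:\ip{G(y)-v}{y-x}\ge-h\ \mbox{ for all }y\in\R^n\}.
$$

\begin{lema}\label{l:enl}
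$\Gamma(x,h)$ contains a translate of $chU(x,h)^\circ$.
\end{lema}
\begin{proof}
We may assume $x=0$. It suffices to find $v$ with
$$
\ip vy\le\ip{G(y)}y+h-ch\|y\|_{0,h}\qquad\mbox{for all }y .
$$
The constraints for $y=\pm e_i$ bound $v$. By Helly's theorem and Farkas' lemma, it is thus enough to prove the following. If $w$ is a probability vector and $\sum_{i=0}^nw_iy_i=0$, then
\begin{equation}\label{farkas}
ch\sum_iw_i\|y_i\|_{0,h}\le H+h,\qquad\mbox{where }H=\sum_iw_i\ip{G(y_i)}{y_i}.
\end{equation}
For a probability vector $\mu$ with barycenter $y_\mu=\sum_j\mu_jy_j$, expansion gives
$$
H(\mu):=\tfrac12\sum_{j,j'}\mu_j\mu_{j'}D_G(y_j,y_{j'})=\sum_j\mu_jD_G(y_j,y_\mu),\qquad H(w)=H\ge0 .
$$
Fix $i$ and put $u=w_iy_i/2$. The probability vectors $\mu^\pm=(1\mp w_i/2)w\pm(w_i/2)e_i$ have barycenters $\pm u$ and satisfy $w/2\le\mu^\pm\le3w/2$. Hence $\sum_jw_jD_G(y_j,\pm u)\le2H(\mu^\pm)\le\frac92H$. The two left-hand sides add up to $2H+V_G(0;u)$, so $V_G(0;u)\le7H$. Now \eqref{norm} gives $w_i\|y_i\|_{0,h}\le28n(1+H/h)$, and summation over $i$ yields \eqref{farkas}.
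\end{proof}

We call $z+aU(z,h)$ the \emph{cell} of height $h$ at $z$. The next result is the covering theorem. Its Part (i) says that thin cells are rare.

\begin{prop}\label{p:cover}
Let $X\subset\BB$. For each $h\in(0,1]$ there is a finite set $Z_h\subset X$ whose cells cover $X$, such that the following hold.
\begin{itemize}
\item[(i)] For every $\rho>0$, at most $C\rho h^{-(n+1)/2}$ points $z\in Z_h$ have $\rho(z,h)\le\rho$. In particular $|Z_h|\le Ch^{-n/2}$.
\item[(ii)] For $h\le\frac14$, the cell of $z\in Z_h$ meets the cells of at most $C$ points $z'\in Z_{4h}$, and these satisfy $cU(z,h)\subset U(z',4h)\subset CU(z,h)$.
\end{itemize}
\end{prop}
\begin{proof}
Write $U_x=U(x,h)$ and $a'=a/(1+C_1^2)$. Let $Z_h\subset X$ be maximal such that the sets $z+a'U_z$ are disjoint. It is finite because each of these sets contains a ball of radius $ch$. For $x\in X$, the set $x+a'U_x$ meets some $z+a'U_z$. Lemma \ref{l:slow}, applied at a common point, gives $U_x\subset C_1^2U_z$. Thus $x\in z+aU_z$, and the cells cover $X$.

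Part (i). For $\nu>0$ consider the closed set
$$
\mathcal W_\nu=\{(x,v):x\in2\BB,\ v\pm w\in\Gamma(x,h)\mbox{ for some $w$ with }\|w\|=\nu\}.
$$
We estimate its volume in two ways. If $(x,v)\in\mathcal W_\nu$, then $v\in\Gamma(x,h)$, and the choice $y=x+v/\|v\|$ shows that $\|v\|\le5$. Let $v\in\Gamma(x,h)$, $v'\in\Gamma(x',h)$ and $d=x'-x$. Test these inclusions at $x+d/3$ and $x'-d/3$, respectively. Since $D_G(y,y')\ge\|y-y'\|^2$, we get
$$
\ip{v'-v}d\ge\|d\|^2/3-6h .
$$
So if $(x,v),(x',v)\in\mathcal W_\nu$, and $w$ belongs to the first pair, then $\|d\|^2\le18h$ and $|\ip wd|\le6h$. For fixed $v$, the admissible $x'$ therefore lie in a ball of radius $C\sqrt h$ and in a slab of width $12h/\nu$. Consequently
$$
{\rm vol}(\mathcal W_\nu)\le Ch^{(n+1)/2}/\nu .
$$

Now let $z\in Z_h$ have $\rho(z,h)\le\rho$, so that $U_z^\circ$ contains a vector of length $1/\rho$. By Lemmas \ref{l:slow} and \ref{l:enl}, there is $c_1>0$ such that $\Gamma(x,h)$ contains a translate of $2c_1hU_z^\circ$ for every $x\in z+a'U_z$. Take $\nu=c_1h/\rho$. The fiber of $\mathcal W_\nu$ over such an $x$ contains a translate of $c_1hU_z^\circ$. The product ${\rm vol}(U_z)\,{\rm vol}(U_z^\circ)$ equals $4^n/n!$, so the part of $\mathcal W_\nu$ over $z+a'U_z$ has volume at least $ch^n$. These parts are disjoint, and their number is at most $Ch^{(n+1)/2}/(\nu h^n)\le C\rho h^{-(n+1)/2}$. Taking $\rho=\sqrt h$ bounds $|Z_h|$.

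Part (ii). The inclusions follow from Lemma \ref{l:slow} at a common point of the two cells and from the comparison of heights $h$ and $4h$ after \eqref{norm}. The disjoint sets $z'+a'U(z',4h)$ then lie in $z+CU_z$, and each has volume at least $c\,{\rm vol}(U_z)$.
\end{proof}

The \emph{nodes} of the cell at $z$ are $y_0=z$ and $y_i=z+au_i(z,h)$, $1\le i\le n$. A point $x$ of the cell equals $\sum_i\beta_iy_i$ with $\sum_i\beta_i=1$ and $\sum_i|\beta_i|\le3$. We write $\Pi_zg(x)=\sum_i\beta_ig(y_i)$. The cells of the mean of a random monotone map control the interpolation error of the random map itself.

\begin{lema}\label{l:interp}
Let $P$ have finite support, let each $f(\cdot,\xi):\R^n\to\BB$ be monotone, and form the cells for $F=F_P$. Let $x$ lie in the cell of height $h$ at $z$, and put $\tilde f(\xi)=f(x,\xi)-\Pi_zf(x,\xi)$. There is a function $\zeta(\xi)\in[0,\sqrt h\,]$ with $\E_P[\zeta]\le nh$ such that the following hold for all $u\in\R^n$.
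\begin{itemize}
\item[(i)] $|\ip{\tilde f(\xi)}u|\le C\big(V_{f(\cdot,\xi)}(x;u)+\zeta(\xi)\big)$.
\item[(ii)] $\E_P[\ip{\tilde f}u^2]\le C\|u\|^2h/\rho(z,h)$.
\item[(iii)] If $f(\cdot,\xi)$ selects subgradients of a convex function $\varphi(\cdot,\xi)$, then $|\varphi(x,\xi)-\Pi_z\varphi(x,\xi)|\le C\zeta(\xi)$.
\end{itemize}
\end{lema}
\begin{proof}
We omit the argument $\xi$. Let $\Delta=\sum_iV_f(x;u_i(x,h))$ and $\zeta=\min\{\Delta,\sqrt h\}$. Then $\E_P[\Delta]\le nh$. By Lemma \ref{l:slow} the nodes lie in $x+\frac12U(x,h)$, so $\|y_i-x\|\le\sqrt h$.

Part (i). Lemma \ref{l:rigid}(ii) gives the bound with $\Delta$ in place of $\zeta$. Monotonicity between $y_i$ and $x\pm u$ gives
$$
\ip{f(x-u)}u-2\sqrt h\le\ip{f(y_i)}u\le\ip{f(x+u)}u+2\sqrt h .
$$
Also $\ip{f(x)}u$ lies between $\ip{f(x-u)}u$ and $\ip{f(x+u)}u$. This proves the bound with $\sqrt h$ in place of $\zeta$.

Part (ii). By homogeneity let $\|u\|=\rho(z,h)/(2C_1)$. Then $u\in\frac12U(x,h)$, so $V_f(x;u)\le C\Delta$ by Lemma \ref{l:rigid}(i). Part (i) gives $\E_P|\ip{\tilde f}u|\le Ch$, while $|\ip{\tilde f}u|\le4\|u\|$. Multiply the two bounds.

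Part (iii). We have $\Pi_z\varphi(x)-\varphi(x)=\sum_i\beta_i[\varphi(y_i)-\varphi(x)-\ip{f(x)}{y_i-x}]$. Each bracket lies between $0$ and $D_f(x,y_i)\le\min\{C\Delta,2\sqrt h\}$.
\end{proof}

\section{A discretization scheme}

The scheme starts from a very fine discretization of $P$ and repeatedly removes a fixed fraction of the atoms by changing their weights.

\subsection{Description of the scheme}

Suppose that $P$ has $k$ atoms $\xi^i$ with weights $p_i$. Let $I$ index the $\lceil k/2\rceil$ lightest ones, so that $p_i\le2/k$ for $i\in I$. Given $\chi\in[-1,1]^I$, let $Q$ have the weights $p_i(1+\chi_i)$ for $i\in I$ and $p_i$ otherwise. For a function $g$ of $\xi$ put
$$
\delta(g)=\E_Q[g]-\E_P[g]=\sum_{i\in I}\chi_ip_ig(\xi^i).
$$
With $\|\cdot\|_{L_1}$ and $\|\cdot\|_{L_2}$ taken with respect to $P$, we always have $|\delta(g)|\le\|g\|_{L_1}$.

We choose $\chi$ by a theorem of Reis and Rothvoss \cite[Theorem 6]{RR}, in the following special case. For every $\alpha>0$ there is $C_\alpha$ with this property: if a symmetric convex set $\mathcal K\subset\R^I$ has standard Gaussian measure at least $e^{-\alpha|I|}$, and $\mathcal H$ is a subspace of dimension at least $\frac34|I|$, then some $\chi\in C_\alpha\mathcal K\cap\mathcal H\cap[-1,1]^I$ has at least $|I|/2$ entries $\pm1$. Such a $\chi$ can be found in randomized polynomial time.

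Let $e^{-\Psi(\lambda)}$ be the standard Gaussian measure of $[-\lambda,\lambda]$. For every $p>0$ there is $C_p$ such that
\begin{equation}\label{psi}
\Psi(\lambda)\le C_p\lambda^{-p}\qquad\mbox{for all }\lambda>0 .
\end{equation}

\begin{lema}\label{l:color}
Let at most $k/8$ functions on the atoms be prescribed, including the constant $1$. Let $\mathcal V_\alpha$ be finitely many linear spaces of functions on the atoms, each of dimension at most $D$, with thresholds $\lambda_\alpha>0$ such that $\sum_\alpha\Psi(\lambda_\alpha)\le Dk$. Then $\chi$ can be chosen so that $Q$ has at most $7k/8$ atoms, $\delta$ vanishes on the prescribed functions, and
$$
|\delta(g)|\le C_D\big(\lambda_\alpha k^{-1/2}\|g'\|_{L_2}+\|g''\|_{L_1}\big)
$$
whenever $g\in\mathcal V_\alpha$ and $|g|\le g'+g''$ with $g',g''\ge0$. Here $C_D$ depends only on $D$.
\end{lema}
\begin{proof}
Equip $\mathcal V_\alpha$ with the norm
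$$
\|g\|_\alpha=\min\{\lambda_\alpha k^{-1/2}\|g_1\|_{L_2}+\|g_2\|_{L_1}:g=g_1+g_2\},
$$
where $g_1,g_2$ are arbitrary functions on the atoms. It suffices to obtain $|\delta(g)|\le C_D\|g\|_\alpha$. Take an Auerbach basis of $\mathcal V_\alpha$: its elements have norm one, and the coordinates of any $g$ are at most $\|g\|_\alpha$ in absolute value. Split each basis element optimally as $g_1+g_2$. The vector $(p_ig_1(\xi^i))_{i\in I}$ has length at most $\sqrt{2/k}\,\|g_1\|_{L_2}$. So the slab
$$
\{\chi\in\R^I:|\delta(g_1)|\le\lambda_\alpha\sqrt{2/k}\,\|g_1\|_{L_2}\}
$$
has Gaussian measure at least $e^{-\Psi(\lambda_\alpha)}$. By \v{S}id\'ak's inequality \cite{Sid}, the measure of an intersection of symmetric slabs is at least the product of their measures. The intersection $\mathcal K$ of all our slabs thus has measure at least $e^{-D^2k}$.

Apply the theorem of Reis and Rothvoss, with $\mathcal H$ defined by the prescribed functions. After replacing $\chi$ by $-\chi$ if necessary, at least $|I|/4\ge k/8$ entries equal $-1$. Since $|\delta(g_2)|\le\|g_2\|_{L_1}$, the functional $\delta$ is bounded by a constant on every basis element. This gives the claim.
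\end{proof}

Let $f(\cdot,\xi)$ be monotone on a compact convex set $X$. We compare two measures by the quantities
\begin{align*}
d_1(P,Q)&=\sup_{x,z\in X}\ip{F_P(z)-F_Q(x)}{x-z},\\
d_2(P,Q)&=\inf\{r>0:\ip{F_P(z)-F_Q(x)}{x-z}\le r\|x-z\|\ \mbox{ for }x,z\in X,\ \|x-z\|\ge r\}.
\end{align*}
The second one is a L\'evy distance along lines. Both $\sqrt{d_1}$ and $d_2$ satisfy the triangle inequality, as one sees by inserting a point of the segment $[z,x]$. For $d_1$, the point $z+s(x-z)$ gives $d_1(P,Q')\le d_1(P,Q)/s+d_1(Q,Q')/(1-s)$, and we minimize over $s$. Monotonicity of $F_Q$ along the segment also shows, for $C'\ge1$, that
\begin{equation}\label{d2}
\ip{F_P(z)-F_Q(x)}{x-z}\le C'r^2\ \mbox{ for all }\|x-z\|\le r\quad\Longrightarrow\quad d_2(P,Q)\le C'r .
\end{equation}
In particular $d_2\le\sqrt{d_1}$. Finally, suppose that $\|f\|\le1$ and that $\|F_Q-F_P\|\le\sigma$ on a $\tau$-net of $X$. Compare $x$ and $z$ with a point of the net within $\tau$ of their midpoint. Monotonicity gives
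\begin{equation}\label{net}
\ip{F_P(z)-F_Q(x)}{x-z}\le8\tau+\sigma\|x-z\|\qquad(x,z\in X).
\end{equation}

\subsection{Quantitative convergence analysis}

We first treat general monotone maps and convex functions. The rates $\eta$ and $\eps$ are those of \eqref{rates}.

\begin{thm}\label{t:main}
Let $X\subset\R^n$ be compact and convex with diameter at most $1$. Let $L\ge0$ satisfy $\E_P[L]\le1$, let $\psi_1,\dots,\psi_t$ be $P$-integrable, and let $K\ge8(t+2)$. In each case below there is a probability measure $Q$ on $\Xi$ with at most $K$ atoms that gives $L,\psi_1,\dots,\psi_t$ the same expectations as $P$ and satisfies the stated bounds.
\begin{itemize}
\item[(i)] If $f:X\times\Xi\to\R^n$ is monotone in $x$, measurable in $\xi$, and $\|f(x,\xi)\|\le L(\xi)$, then
$$
d_1(P,Q)\le C\eta(K),\qquad d_2(P,Q)\le C\eps(K).
$$
\item[(ii)] If $\varphi_1,\dots,\varphi_s:X\times\Xi\to\R$ are convex in $x$ and measurable in $\xi$, and their absolute values and Lipschitz constants are at most $L(\xi)$, then
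$$
\max_i\,\sup_{x\in X}\big|\E_Q[\varphi_i(x,\xi)]-\E_P[\varphi_i(x,\xi)]\big|\le C_{n,s}\,\eta(K).
$$
\end{itemize}
\end{thm}
\begin{proof}
We proceed in six steps.

\noindent Step 1 (reduction to one thinning step). Put $\omega=(L+1)/(\E_P[L]+1)$. Replace $P$ by $\omega P$, divide $f$ or the $\varphi_i$ by $2\omega$, and prescribe the expectations of $1$, $1/\omega$ and $\psi_i/\omega$. Dividing the weights of the resulting discrete measure by $\omega$ gives the required $Q$. So we may assume $L\equiv1$, with $t+2$ prescribed functions. We may also assume $X\subset\BB$.

The expectations of finitely many integrable functions can be reproduced by a finitely supported probability measure on $\Xi$ (the Richter--Tchakaloff theorem, see \cite{BT}). Apply this to the prescribed functions and to the values of $f$, or of the $\varphi_i$, on a fine net of $X$. By \eqref{net}, or by Lipschitz continuity, the error can be made arbitrarily small. So we may assume that $P$ has finite support. At each atom, extend $f(\cdot,\xi)$ to a monotone map $\R^n\to\BB$ by the Debrunner--Flor theorem \cite{DF}. Extend $\varphi_i(\cdot,\xi)$ to a convex $1$-Lipschitz function on $\R^n$ by infimal convolution with the norm.

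It now suffices to pass from $k>K$ atoms to at most $7k/8$ atoms with errors $C\eta(k)$ and $C\eps(k)$. Indeed, we can repeat this until at most $K$ atoms remain. The errors in $\sqrt{d_1}$, in $d_2$ and in the uniform norm add up, and their sums are dominated by geometric series. In Steps 2--5 we list spaces and thresholds, and $Q$ comes from one application of Lemma \ref{l:color} to all of them.

\smallskip\noindent Step 2 (decomposition). Form the cells of $F=F_P$ at the heights $h_j=4^{-j}$, $0\le j\le J$, where $J$ is large. For $x\in X$ choose $z_j\in Z_{h_j}$ whose cell contains $x$. Let $\tilde f_j$ and $\zeta_j$ be the functions of Lemma \ref{l:interp}, and put $\tilde f_{-1}=f(x,\cdot)$. Then
$$
\ip{f(x,\cdot)}u=\sum_{j=0}^Jg_j+\ip{\tilde f_J}u,\qquad g_j=\ip{\tilde f_{j-1}-\tilde f_j}u .
$$
The function $g_j$ lies in the space spanned by the coordinates of $f(y,\cdot)$, where $y$ runs over the nodes of the cells at $z_j$ and $z_{j-1}$ (only at $z_0$ if $j=0$). We call this a space of level $j$. Its dimension is at most $2n(n+1)$. By Proposition \ref{p:cover}(ii), each $z_j$ gives rise to at most $C$ such spaces.

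We claim that for all $x\in X$, $\|u\|\le r$ and $\theta\in(0,1]$,
\begin{equation}\label{local}
|\ip{F_Q(x)-F(x)}u|\le\frac{C\eta_0}\theta+C\sum_{j=0}^J\frac{V_F(x;\theta_ju)}{\theta_j},\qquad\theta_j=\theta\,2^{-|j-j_*|/4},
\end{equation}
in each of two cases:
\begin{itemize}
\item[(a)] $r=1$, $\eta_0=\eta(k)$, and the real number $j_*$ is defined by $2^{nj_*}=k$;
\item[(b)] $2\le n\le5$, $r=\eps(k)$, $\eta_0=r^2$, and $j_*$ is defined by $4^{-j_*}=h_*:=(r/k)^{2/(n+1)}$.
\end{itemize}
By Lemma \ref{l:interp}(i), applied to $\theta_Ju$, we have
$$
|\delta(\ip{\tilde f_J}u)|\le\|\ip{\tilde f_J}u\|_{L_1}\le C\big(h_J+V_F(x;\theta_Ju)\big)/\theta_J .
$$
This is covered by \eqref{local} once $h_J2^{|J-j_*|/4}\le\eta_0$, and we fix $J$ accordingly. It remains to estimate $\delta(g_j)$. We write $i=j-j_*$.

\smallskip\noindent Step 3 (the two cases). In case (a), give the spaces of level $j$ the threshold $\lambda_j=2^{3i/2-|i|}$. Their number is at most $C2^{nj}=Ck2^{ni}$. Use \eqref{psi} with $p=2n+2$ for $i\ge0$ and with $p=1/5$ for $i<0$. This gives $\sum\Psi(\lambda)\le Ck$, as Lemma \ref{l:color} requires. For $j\ge1$, Lemma \ref{l:interp}(i) applied to $\theta_ju$ gives
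$$
|g_j|\le C(\zeta_j+\zeta_{j-1})/\theta_j+CV_{f(\cdot,\xi)}(x;\theta_ju)/\theta_j,\qquad\|\zeta_j+\zeta_{j-1}\|_{L_2}\le Ch_j^{3/4}.
$$
A bound of the same form holds for $j=0$, since $|g_0|\le3\|u\|$. Lemma \ref{l:color} yields
$$
|\delta(g_j)|\le C\lambda_jk^{-1/2}2^{-3j/2}/\theta_j+CV_F(x;\theta_ju)/\theta_j .
$$
The first term equals $C\eta(k)2^{-3|i|/4}/\theta$. Summation over $j$ proves \eqref{local}.

In case (b), attach to a space of level $j$ the integer $\mu\ge0$ with
$$
2^\mu r\le\max\{r,\rho(z_j,h_j)\}<2^{\mu+1}r,
$$
and give it the threshold $\lambda=2^{i+\mu/2-|i|/4}$. By Proposition \ref{p:cover}(i), the number of spaces with given $j$ and $\mu$ is at most $C2^\mu rh_j^{-(n+1)/2}=Ck2^{\mu+(n+1)i}$. Use \eqref{psi} with $p=2n+2$ for $i\ge0$ and with $p=11/5$ for $i<0$. As $n+1>11/4$, we again get $\sum\Psi(\lambda)\le Ck$.

Since $\|\tilde f_j\|\le4$ and $\|u\|\le r$, Lemma \ref{l:interp}(i) gives
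$$
|\ip{\tilde f_j}u|\le C\min\{r,\zeta_j/\theta_j\}+CV_{f(\cdot,\xi)}(x;\theta_ju)/\theta_j .
$$
The minimum has second moment at most $Crh_j/\theta_j$. Alternatively, Lemma \ref{l:interp}(ii) gives $\|\ip{\tilde f_j}u\|_{L_2}^2\le Cr^2h_j/\rho(z_j,h_j)$. For $j\ge1$ both estimates also hold for $\tilde f_{j-1}$, by Proposition \ref{p:cover}(ii). Using the better one, we obtain $|g_j|\le g'+g''$ with
$$
\|g'\|_{L_2}^2\le\frac{Crh_j}{2^\mu\theta_j},\qquad\|g''\|_{L_1}\le\frac{CV_F(x;\theta_ju)}{\theta_j}.
$$
For $j=0$ this follows from $|g_0|\le3r$ and $2^\mu r\le1$. The definitions of $r$ and $h_*$ give $h_*=kr^3$. Hence
$$
\lambda k^{-1/2}\|g'\|_{L_2}\le C\theta_j^{-1/2}2^{-|i|/4}(rh_*/k)^{1/2}\le Cr^22^{-|i|/8}/\theta .
$$
Lemma \ref{l:color} and summation over $j$ prove \eqref{local}.

\smallskip\noindent Step 4 (removing the sum in \eqref{local}). We show that \eqref{local} implies
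\begin{equation}\label{global}
\ip{F(z)-F_Q(x)}{x-z}\le C\eta_0\qquad\mbox{for }x,z\in X,\ \|x-z\|\le r .
\end{equation}
Put $d=x-z$ and $b(s)=\ip{F(z+sd)-F_Q(x)}d$ for $s\in[0,1]$. This function is bounded and nondecreasing, and we may assume $b(0)>0$. Since $F_Q$ is monotone, $b(s)\le\ip{F(z+sd)-F_Q(z+sd)}d$.

Let $0\le s<s+3\sigma\le1$. Apply \eqref{local} at the point $z+s'd$ with $u=\sigma d$, where $s'\in[s+\sigma,s+2\sigma]$. After division by $\sigma$,
$$
b(s)\le b(s')\le\frac{C\eta_0}{\theta\sigma}+C\sum_j\big(b(s'+\theta_j\sigma)-b(s'-\theta_j\sigma)\big).
$$
The average of the $j$th summand over $s'$ is at most $2\theta_j(b(s+3\sigma)-b(s))\le2\theta_jb(s+3\sigma)$. Moreover $\sum_j\theta_j\le C\theta$. A small $\theta$, depending only on $n$, therefore gives
$$
b(s)\le C\eta_0/\sigma+\tfrac14b(s+3\sigma).
$$
Iterate this along $s=1-2^{-i}$, $i=0,1,\dots$, as in the iteration lemma of \cite{GG}. We get $b(0)\le C\eta_0\sum_i2^i4^{-i}$, which is \eqref{global}.

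In case (a), \eqref{global} says $d_1(P,Q)\le C\eta(k)$. In case (b), \eqref{global} and \eqref{d2} give $d_2(P,Q)\le C\eps(k)$.

\smallskip\noindent Step 5 (the remaining dimensions). For $n=1$ we have $d_2\le\sqrt{d_1}\le C/k=C\eps(k)$. For $n\ge6$, take a $(1/k)$-net of $X$ with at most $Ck^n$ points. For each of its points $y$, include the span of the coordinates of $f(y,\cdot)$, with threshold $\sqrt{2n\log k}$. Since $\Psi(\lambda)\le Ce^{-\lambda^2/2}$ for $\lambda\ge1$, these spaces add at most $C$ to $\sum\Psi(\lambda)$. Then $\|F_Q-F\|\le C\eps(k)$ on the net, and \eqref{net} and \eqref{d2} give $d_2(P,Q)\le C\eps(k)$. This proves (i).

\smallskip\noindent Step 6 (convex functions). For each of the $s$ functions $\varphi$, let $f$ be a selection of its subgradients, and form the cells of $F_P$. Decompose $\varphi(x,\cdot)$ as in Step 2. Use the spaces spanned by the values of $\varphi$ at the nodes, with the thresholds of case (a). By Lemma \ref{l:interp}(iii), the term of level $j\ge1$ has $L_2$-norm at most $Ch_j^{3/4}$, and the term of level $0$ is bounded by $C$. The remainder has $L_1$-norm at most $Ch_J$. One application of Lemma \ref{l:color} to all $s$ families gives
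$$
|\delta(\varphi(x,\cdot))|\le C_{n,s}\,\eta(k)\sum_j2^{-|j-j_*|}+Ch_J ,
$$
and (ii) follows.
\end{proof}

\begin{rem}\rm
Part (ii) applies to the recourse function of any convex two-stage program with Lipschitz recourse, whatever the size of the second stage. It also applies to support functions, restricted to the facets of a cube. Hence every Minkowski average of convex bodies in the unit ball of $\R^{n+1}$ is within Hausdorff distance $C\eta(K)$ of a convex combination of $K$ of the bodies. For segments this is the theorem of \cite{Mat96,Sie}. Since $Q$ preserves prescribed moments, it can be kept inside any moment ambiguity set that contains $P$, such as those in \cite[Section 4]{CSX}.
\end{rem}

We now return to the SLCP. We write $x^*$ and $x^K$ for the first-stage components of solutions of \eqref{slcp} and of the discretized problem.

\begin{thm}\label{t:mono}
Let Assumption \ref{a:mono} hold and let $K\ge16$. There is a probability measure $Q$ with at most $K$ atoms and $\E_Q[L]=\bar L$ that has the following properties, for all $q_1$ and all $A$ with $A-A_0\succeq\kappa I$, $\kappa\ge0$.
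\begin{itemize}
\item[(i)] Every $x^K\in X$ satisfies ${\rm gap}(x^K)\le CR\bar L\,\eta(K)$.
\item[(ii)] If $\kappa>0$ and $x^K,x^*\in X$, then $\|x^K-x^*\|\le C(R+\bar L/\kappa)\,\eps(K)$.
\end{itemize}
\end{thm}
\begin{proof}
Take $Q$ from Theorem \ref{t:main}(i), after scaling $x$ by $R$ and $f$ by $\bar L$. Let $(x^K,y^K)$ solve the discretized problem, and put $v=A_0x^K+\E_Q[By^K]$. By \eqref{mono} and the first-stage condition, all $w,z\in X$ satisfy
$$
\ip{v-F_Q(w)}{x^K-w}\ge0,\qquad\ip{(A-A_0)x^K+v+q_1}{z-x^K}\ge0 .
$$

Part (i). Take $w=(x^K+z)/2$. Since $A-A_0\succeq0$,
$$
\ip{(A-A_0)z+F_P(z)+q_1}{x^K-z}\le\ip{F_P(z)-F_Q(w)}{x^K-z}\le2d_1(P,Q)\le CR\bar L\,\eta(K).
$$

Part (ii). Define $v^*$ in the same way for the true problem, and put $d=x^K-x^*$. The two first-stage conditions give $\ip{v^*-v}d\ge\kappa\|d\|^2$. With $z=x^*+d/3$ and $w=x^*+2d/3$, it follows from \eqref{mono} that $\ip{F_P(z)-F_Q(w)}d\ge\kappa\|d\|^2$. By the bound on $d_2$, either $\|d\|\le CR\,\eps(K)$, or the left-hand side is at most $C\bar L\,\eps(K)\|d\|$.
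\end{proof}

\begin{rem}\label{r:exist}\rm
Suppose that $X=\R^n_+\cap R'\BB$ and $\|q_1\|+\bar L<\kappa R'$. Comparing a solution with the point $0$ in \eqref{mono} gives $\kappa\|x\|\le\|q_1\|+\bar L$, so $x^*$ and $x^K$ automatically lie in $X$. The discretized problem also has a solution in this case. Indeed, at each atom, the vectors $A_0x+By$ of norm at most $L(\xi)$, with $y$ a second-stage solution, form a nonempty compact convex set with closed graph in $x\in X$. Kakutani's theorem solves the first-stage variational inequality on $X$. The same estimate shows that the constraint $\|x\|\le R'$ is inactive.
\end{rem}

The next theorem covers the setting of \cite[Section 3]{CSX}, where $\Xi$ is compact and the data are continuous and strongly monotone.

\begin{thm}\label{t:strong}
Suppose that $\|B(\xi)\|,\|N(\xi)\|\le\beta$ and $M(\xi)\succeq\kappa I$ on $\Xi$, where $\kappa>0$, and that $\E_P\|q_2\|<\infty$. Let $X=\R^n_+\cap R\BB$ and $K\ge16$. There is a probability measure $Q$ with at most $K$ atoms such that
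$$
\|x^K-x^*\|\le C\,4^m\beta\kappa^{-2}\big(\beta R+\E_P\|q_2\|\big)\,\eta(K)
$$
for all $(A,q_1)$ with $\begin{pmatrix}A&B(\xi)\\N(\xi)&M(\xi)\end{pmatrix}\succeq\kappa I$ on $\Xi$ and $x^*\in X$. Moreover $\|\bar y(x^K,\xi)-\bar y(x^*,\xi)\|\le\beta\kappa^{-1}\|x^K-x^*\|$ for every $\xi$.
\end{thm}
\begin{proof}
The second-stage solution $\bar y(x,\xi)$ is unique and $(\beta/\kappa)$-Lipschitz in $x$, which gives the last assertion. If $J$ is its support, then $\bar y_J=-M_{JJ}^{-1}(Nx+q_2)_J$, and $\|M_{JJ}^{-1}\|\le1/\kappa$. So each coordinate $g$ of $B\bar y(\cdot,\xi)$ is a continuous selection of $2^m$ affine functions $a_J$. Put
$$
\varphi=\sum_{J,J'}|a_J-a_{J'}| .
$$
Both $\varphi$ and $g+\varphi$ are convex. To see this for $g+\varphi$, restrict to a line. Where $g$ switches from $a_J$ to $a_{J'}$, the two functions agree, and the slope of $|a_J-a_{J'}|$ rises by twice the absolute change in the slope of $g$.

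After scaling $X$ to diameter at most one, these $2n$ convex functions satisfy the hypotheses of Theorem \ref{t:main}(ii), up to normalization, with $L(\xi)=C4^m\beta\kappa^{-1}(\beta R+\|q_2(\xi)\|)$. Let $H_Q(x)=Ax+\E_Q[B\bar y(x,\xi)]$. We obtain a $Q$, independent of $(A,q_1)$, with $\|H_Q-H_P\|\le C\E_P[L]\,\eta(K)$ on $X$. Both maps are continuous, and strongly monotone with modulus $\kappa$ by \eqref{mono} with $A_0=A-\kappa I$. Hence $x^K$ and $x^*$ exist and are unique, and $\kappa\|x^K-x^*\|\le\|H_Q(x^*)-H_P(x^*)\|$.
\end{proof}

\subsection{Computing the scenarios}

For Theorems \ref{t:main}(ii) and \ref{t:strong}, the cells are needed only in the analysis. Let $P$ have finite support, for instance that of a large sample. Let $g(x,\xi)$ denote $(\varphi_1,\dots,\varphi_s)$ or $B\bar y$, normalized as in Step 1 of the proof of Theorem \ref{t:main}.

\begin{alg}\rm
Repeat the following steps while the number $k$ of atoms exceeds $K$.

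\textbf{Step 1.} Choose an $\eta(k)$-net $Y$ of $X$ with $O(\eta(k)^{-n})$ points. Evaluate $g$ on $Y$ at every atom.

\textbf{Step 2.} Run the algorithm of \cite{RR} on the polyhedron
$$
\{\chi\in\R^I:\|\delta(g(y,\cdot))\|_\infty\le C_0\eta(k)\mbox{ for all }y\in Y\},
$$
with the subspace that preserves the prescribed functions.

\textbf{Step 3.} Change the sign of $\chi$ if it has more entries $1$ than $-1$. Update the weights and delete the atoms of weight zero.
\end{alg}

Here $C_0$ is a sufficiently large constant depending on $n$ and $s$. By Step 6 of the proof of Theorem \ref{t:main}, the polyhedron contains the intersection of $[-1,1]^I$ with the slabs of Lemma \ref{l:color}. By \v{S}id\'ak's inequality its Gaussian measure is at least $e^{-O(k)}$. Each round therefore has error $O(\eta(k))$ on $Y$, and on $X$ by Lipschitz continuity. For fixed $n$, the algorithm uses polynomially many evaluations of $g$ and randomized polynomial time. It is not cheaper than solving one instance of \eqref{slcp}. Its purpose is to produce one small scenario set that serves all first-stage data.

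\section{Lower bounds for the two-stage SLCP}

In both theorems of this section, $\Xi$ is convex, $P$ has a density, and the data are affine in $\xi$. Averaging the data over a cell then amounts to evaluating them at its barycenter. So the scheme of \cite{CSX} is one of the admissible choices of $Q$.

\begin{thm}\label{t:low1}
For every $n$ there is a strongly monotone SLCP with $m=n+2$ and $l=n+1$, and a compact set $X$, with the following property. For every $K$ and every probability measure $Q$ on $\Xi$ with at most $K$ atoms, there is $q_1$ such that $x^*\in X$ and $\|x^K-x^*\|\ge c\,\eta(K)$. The order in Theorem \ref{t:main}(ii) is optimal as well.
\end{thm}
\begin{proof}
Let $P$ be uniform on the unit ball $\Xi$ of $\R^{n+1}$. Write $z=x-2\cdot\mathbf 1$, $X=\{x:\|z\|_1\le1\}$ and $T(z)=(z,1-\|z\|_1)$. For a small $\beta>0$, take the second stage
\begin{align*}
0\le y_i&\perp y_i-\beta z_i\ge0,\qquad1\le i\le n,\\
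0\le y_\pm&\perp y_\pm\mp\beta\Big\langle\xi,\Big(\beta z,\ \beta+\beta\sum_iz_i-2\sum_iy_i\Big)\Big\rangle\ge0 .
\end{align*}
Let $A=I$ and $By=\beta(y_++y_-)e_1$. The full coefficient matrix is $I+O(\beta)$, so it is $\succeq\frac12I$ for small $\beta$. We have $y_i=\beta\max\{z_i,0\}$ and $y_++y_-=\beta^2|\ip\xi{T(z)}|$. Thus
$$
H_Q(x)=x+\beta^3h_Q(T(z))e_1,\qquad h_Q(v)=\E_Q|\ip\xi v| .
$$
Here $h_P$ is the support function of a ball, and $h_Q$ is that of a sum of $K$ segments. By \cite{BLM}, such a sum has Hausdorff distance at least $c\,\eta(K)$ from the ball in $\R^{n+1}$.

Both support functions are even and homogeneous, and $T(z)$ runs over half of the unit sphere of $\|\cdot\|_1$. So some $x^*\in X$ has $\|H_Q(x^*)-H_P(x^*)\|\ge c\,\eta(K)$. Take $q_1=-H_P(x^*)$. If $\|x^K-x^*\|<1$, then $x^K>0$ and $H_Q(x^K)=H_P(x^*)$. Since $H_Q$ is $C$-Lipschitz, the first assertion follows. For the second, use the function $|\ip\xi{T(z)}|+\|z\|_1$, which is convex in $z$ because $|\xi_{n+1}|\le1$.
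\end{proof}

For monotone problems we use random tilts of the facets of a polyhedral paraboloid. The device is familiar from entropy bounds for convex functions \cite{Bro}. The new point is that the facets can be made very thin in one direction while the gradients stay bounded.

\begin{thm}\label{t:low2}
Let $n\ge2$ and let $K$ be sufficiently large. For each assertion below there is an SLCP satisfying Assumption \ref{a:mono} with $A_0=0$ and $R,L\le C$, such that the assertion holds for every probability measure $Q$ on $\Xi$ with at most $K$ atoms.
\begin{itemize}
\item[(i)] For $A=I$ there is $q_1$ such that $x^*,x^K\in X$ and
$$
\|x^K-x^*\|\ge\begin{cases}cK^{-(n+5)/(4n)},&2\le n\le5,\\ c\sqrt{\log K/K},&n\ge6.\end{cases}
$$
\item[(ii)] For $A=0$ there are $q_1$ and a solution $x^K\in X$ with ${\rm gap}(x^K)\ge cK^{-1/2-2/n}$.
\end{itemize}
\end{thm}
\begin{proof}
Step 1 (sign vectors). Call $d\in\R^{2K}$ \emph{deficient} if at least $K$ of its coordinates equal one number in $[-1/(2K),-1/(8K)]$. Let $1\le t\le K$, and let $\sigma$ be uniform on $\{\pm1\}^{2K}$. Apply the lower bound for binomial tails to $K$ of the equal coordinates, and use symmetry for the others. This gives $\ip\sigma d\ge c\sqrt{t/K}$ with probability at least $ce^{-t}$.

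Half-spaces in $\R^{2K}$ have Vapnik--Chervonenkis dimension $2K+1$. By the $\epsilon$-net theorem \cite[Theorem 10.2.4]{Mat02}, all half-spaces of probability at least $\epsilon\le\frac12$ can be met by $O(K\epsilon^{-1}\log\epsilon^{-1})$ points. (For a similar argument see \cite{Men}.) Hence there is $\Sigma\subset\{\pm1\}^{2K}$ with
\begin{equation}\label{signs}
|\Sigma|\le CKte^t,\qquad\max_{\sigma\in\Sigma}\ip\sigma d\ge c\sqrt{t/K}\quad\mbox{for every deficient }d .
\end{equation}

\noindent Step 2 (convex functions). Let $0<\ell\le v\le1$, and introduce the coordinates $w_1=(x_1-1)/\ell$ and $w_j=(x_j-1)/\sqrt{v\ell}$ for $j\ge2$. Let $\mathcal G$ be the set of integer vectors $\gamma\ge0$ with $\gamma_1\le1/v$ and $\gamma_j\le1/\sqrt{v\ell}$ for $j\ge2$. The point $x_\gamma$ with $w=\gamma$ lies in $[1,2]^n$. We shall choose the parameters so that
\begin{equation}\label{room}
v^{-1}(v\ell)^{-(n-1)/2}\ge3|\Sigma| .
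\end{equation}
The left-hand side is at most $|\mathcal G|$, and each value of $\gamma_1$ occurs at least twice. So we can assign sign vectors $\sigma^\gamma\in\{\pm1\}^{2K}$ to the points of $\mathcal G$ in such a way that, for each $\sigma\in\Sigma$, the vectors $\sigma$ and $-\sigma$ occur at two points with the same $\gamma_1$. For $1\le i\le2K$ define
$$
\varphi_i(x)=C_2+v\ell\max_{\gamma\in\mathcal G}\Big\{2\ip\gamma w-\|\gamma\|^2+\tfrac14\sigma_i^\gamma(w_1-\gamma_1)\Big\}
=:\max_{\gamma\in\mathcal G}\{\ip{a_{i\gamma}}x+b_{i\gamma}\}.
$$
Then $\|a_{i\gamma}\|\le C$, and the first coordinate of $a_{i\gamma}$ is $v(2\gamma_1+\sigma_i^\gamma/4)$. Let $X=\R^n_+\cap R'\BB$ with a large constant $R'$. Choose $C_2$ and $C_3$ so that $0<\varphi_i<C_3$ on $X$.

If $\|w-\gamma\|\le\frac14$, the bracket for $\gamma$ is at least $\|w\|^2-\frac18$. Every other point of $\mathcal G$ is at distance at least $\frac34$ from $w$, so its bracket is at most $\|w\|^2-\frac38$. Consequently $\nabla\varphi_i=a_{i\gamma}$ on the ball $x_\gamma+\frac\ell4\BB$.

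\smallskip\noindent Step 3 (the SLCP). Let $\Xi=\{\xi\in\R_+^{2K}:\sum_i\xi_i\le1\}$ and $\tau_i=2\xi_i-1$. The second stage has the variables $s_i,\lambda_{i\gamma},\nu_i$ and the conditions
\begin{gather*}
0\le s_i\perp\tau_i-\sum_\gamma\lambda_{i\gamma}+\nu_i\ge0,\qquad0\le\nu_i\perp C_3-s_i\ge0,\\
0\le\lambda_{i\gamma}\perp s_i-\ip{a_{i\gamma}}x-b_{i\gamma}\ge0 .
\end{gather*}
Put $By=\sum_{i,\gamma}\lambda_{i\gamma}a_{i\gamma}$. With $A_0=0$ the coefficient matrix is skew-symmetric. The conditions express that $s_i$ minimizes $\tau_is_i$ over $[\varphi_i(x),C_3]$. So for $x\in X$ they are solvable, and every solution has $By\in\sum_i\max\{\tau_i,0\}\,\partial\varphi_i(x)$. At most one $\tau_i$ is positive. Thus Assumption \ref{a:mono} holds with $L=C$, independently of $R'$.

Let $P$ have a permutation-invariant density on $\Xi$ under which $\max_i\xi_i\ge\frac34$ with probability at least $\frac12$. Then $\E_P\max\{\tau_i,0\}$ is the same for all $i$ and lies in $[1/(8K),1/(2K)]$. If $Q$ has at most $K$ atoms, the vector
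$$
d_i=\E_Q\max\{\tau_i,0\}-\E_P\max\{\tau_i,0\}
$$
is therefore deficient. On $x_\gamma+\frac\ell4\BB$ the maps $F_P$ and $F_Q$ are constant, and the first coordinate of $F_Q-F_P$ equals $2v\gamma_1\sum_id_i+\frac v4\ip{\sigma^\gamma}d$. By \eqref{signs} and the pairing of $\sigma$ with $-\sigma$, some $\bar x=x_\gamma$ has
$$
\|F_Q(\bar x)-F_P(\bar x)\|\ge cv\sqrt{t/K}.
$$

\noindent Step 4 (the parameters). For (i), take $q_1=-\bar x-F_P(\bar x)$, so that $x^*=\bar x$. If $R'$ is large, Remark \ref{r:exist} shows that $x^K$ exists and lies in $X$. If $\|x^K-\bar x\|\le\ell/4$, then $x^K>0$ and $x^K-\bar x=F_P(\bar x)-F_Q(\bar x)$. In either case
$$
\|x^K-x^*\|\ge c\min\{\ell,v\sqrt{t/K}\}.
$$
For $n\le5$ choose $t=1$, $v=c_0K^{-(5-n)/(4n)}$ and $\ell=v/\sqrt K$. The left-hand side of \eqref{room} is $c_0^{-n}K$, which suffices for small $c_0$. For $n\ge6$ choose $t=\frac18\log K$, $v=1$ and $\ell=\sqrt{\log K/K}$. The left-hand side is then at least $(K/\log K)^{5/4}$, while $|\Sigma|\le CK^{9/8}\log K$.

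For (ii), choose $t=1$ and $v=\ell=c_0K^{-1/n}$, which again gives $c_0^{-n}K$ in \eqref{room}. With $q_1=-F_Q(\bar x)$, the point $\bar x$ solves the discretized problem. Its gap is at least $\frac\ell4\|F_Q(\bar x)-F_P(\bar x)\|\ge cK^{-1/2-2/n}$.
\end{proof}

For $n\ge5$, Part (i) matches Theorem \ref{t:mono}(ii) up to a constant. For $n=2,3,4$, the optimal exponent of $1/K$ lies in $[\frac57,\frac78]$, $[\frac35,\frac23]$ and $[\frac7{13},\frac9{16}]$, respectively.

\section{Two-stage capacity game}

We consider a version of the game in \cite[Section 5]{CSX}, with $n$ firms and convex capacity costs. Firm $i$ installs capacity $x_i$ at cost $\alpha_ix_i+\frac12\gamma_ix_i^2$, where $\gamma_i>0$. After observing $\xi$, it produces $y_i\in[0,x_i]$ at cost $c_i(\xi)y_i+\frac12d_i(\xi)y_i^2$, where $d_i\ge0$. The price is $p_0(\xi)-p_1(\xi)\sum_jy_j$, where $p_1>0$. Each firm takes the production plans of its rivals as given. Put
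$$
\pi=p_0\mathbf 1-(c_1,\dots,c_n)^T,\qquad\Lambda=p_1(I+\mathbf 1\mathbf 1^T)+{\rm diag}(d_1,\dots,d_n).
$$
The equilibrium conditions form the SLCP
\begin{equation}\label{game}
\left\{\begin{array}{l}
0\le x\perp{\rm diag}(\gamma)x-\E_P[\mu(\xi)]+\alpha\ge0,\\
0\le y(\xi)\perp\Lambda(\xi)y(\xi)+\mu(\xi)-\pi(\xi)\ge0,\\
0\le\mu(\xi)\perp x-y(\xi)\ge0 .
\end{array}\right.
\end{equation}
Its coefficient matrix is not positive definite, so the error bounds of \cite{CSX} do not apply to it.

\begin{prop}
Let $\E_P\|\pi\|<\infty$, and let $X\subset\R^n_+$ be compact and convex.
\begin{itemize}
\item[(i)] Theorem \ref{t:mono} applies to \eqref{game} with $A_0=0$, $L=\|\pi\|+1$ and $\kappa=\min_i\gamma_i$.
\item[(ii)] Suppose also that the eigenvalues of $\Lambda(\xi)$ stay in a compact subset of $(0,\infty)$. Then one set of $K$ weighted scenarios gives $\|x^K-x^*\|=O(\eta(K)/\kappa)$ for all capacity costs with $x^*\in X$.
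\end{itemize}
\end{prop}
\begin{proof}
Part (i). With $A_0=0$, the symmetric part of the coefficient matrix is ${\rm diag}(0,\Lambda,0)$. The second stage is solved by the minimizer $\bar y$ of $\frac12y^T\Lambda y-\pi^Ty$ over $0\le y\le x$, together with $\bar\mu=\max\{\pi-\Lambda\bar y,0\}$. Since $\Lambda$ has nonnegative entries, $\|\bar\mu\|\le\|\pi\|$.

Part (ii). Any multiplier satisfies $\mu_i\ge\bar\mu_i$, with equality if $x_i>0$. So $x^*$ and $x^K$ also solve their first stages with $\bar\mu$ in place of $\mu$, and these problems are strongly monotone with modulus $\kappa$. Each $\bar\mu_i(\cdot,\xi)$ is a continuous selection of at most $3^n+1$ affine functions. Their slopes are bounded, and their values on $X$ are $O(1+\|\pi\|)$. The proof of Theorem \ref{t:strong} now applies to $\bar\mu$.
\end{proof}

For a duopoly, the order in Part (ii) is $K^{-5/4}$, however many random factors drive demand and costs.

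\end{document}
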